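\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\scrQ}{\mathscr{Q}}
\newcommand{\scrP}{\mathscr{P}}
\newcommand{\scrO}{\mathscr{O}}
\DeclareMathOperator{\vol}{vol}

\title{A sharp lower bound on the volume of\\ boolean quadric relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As part of a program of comparing relaxations by volume, Lee and Skipper showed that the standard relaxation $\scrQ(G)$ of the boolean quadric polytope is large when $G$ is a complete graph, star, path or cycle. With $d:=|V(G)|+|E(G)|$, the quantity $\vol(\scrQ(G))^{1/d}$ tends to $1/2$ or to $\sqrt2/\pi$ along these families. We determine how far this extends to arbitrary simple graphs without isolated vertices. In particular, we (i) prove that every such graph satisfies
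\[
\vol(\scrQ(G))^{1/d}>\bigl(2^5\,3^{10}\,7^7\bigr)^{1/9}\left(\frac{\Gamma(2/7)}{\Gamma(1/7)^2}\right)^{14/9}\approx0.389596,
\]
and that this constant is best possible, (ii) show that a sequence of graphs approaches the constant exactly when it is asymptotically $7$-regular with few vertices on short cycles, and (iii) give a closed-form lower bound in terms of the average degree, which is asymptotically attained whenever the average degree is an integer.
\end{abstract}

\noindent\emph{Keywords:} volume, boolean quadric polytope, order polytope, linear extensions, girth, Bethe approximation

\section{Introduction}\label{sec:intro}

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and no isolated vertex, and let $d:=n+m$. The \emph{boolean quadric polytope} $\scrP(G)\subset\mathbb R^d$ is the convex hull of the $0/1$ vectors $(x,y)$ having $y_{ij}=x_ix_j$ for all $ij\in E$. Its standard relaxation $\scrQ(G)\subset[0,1]^d$ is defined by
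\[
y_{ij}\ge0,\qquad y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad x_i+x_j\le1+y_{ij}\qquad(ij\in E).
\]
Padberg studied both polytopes, and proved that they coincide for forests (see \cite{Padberg}). Following Lee and Morris (see \cite{LM}), we compare bodies in $\mathbb R^d$ through the $d$-th roots of their volumes, and we write
\[
\rho(G):=\vol(\scrQ(G))^{1/d}.
\]

Ko, Lee and Steingr\'{\i}msson found that $\vol(\scrQ(K_n))=2^{2n-d}n!/(2n)!$ (see \cite{KLS}). Lee and Skipper obtained formulae for stars, paths and cycles (see \cite{LS}). They deduced that $\rho$ tends to $1/2$ for complete graphs and stars, and to $\sqrt2/\pi\approx0.450158$ for paths and cycles. So for these families $\scrQ(G)$ is a large part of the unit cube, and this sets the scale against which a tightening of $\scrQ(G)$ should be judged. For general graphs, computing $\vol(\scrQ(G))$ is \#P-hard, by a theorem of Dittmer and Pak (see \cite{DP}). Recent work treats $\vol(\scrP(G))$ for series-parallel graphs (see \cite{Lee26}), and volumes of cut and metric polytopes (see \cite{ADD}).

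We ask how small $\rho(G)$ can be for an arbitrary graph. The best general estimate that we know of comes from the hook-length inequality of Bj\"orner and Wachs (see \cite{BW}). It gives $\vol(\scrQ(G))\ge2^{-m}\prod_v(1+\deg v)^{-1}$, and hence $\rho(G)>0.365$. To state the exact answer, we define, for real $r\ge1$,
\begin{equation}\label{eq:gamma}
\omega_r:=\int_0^1\frac{dt}{\sqrt{1-t^r}}=\frac{2^{2/r-1}\,\Gamma(1/r)^2}{r\,\Gamma(2/r)},
\qquad
\gamma_r:=\left[\Bigl(\frac2{r+2}\Bigr)^2\Bigl(\frac{r+2}{2r\omega_r^2}\Bigr)^r\right]^{1/(r+2)}.
\end{equation}
For example, $\gamma_2=\sqrt2/\pi$, and $\gamma_7$ is the constant in the abstract. Our main result (Theorem \ref{thm:main}) is that
\[
\inf_G\rho(G)=\gamma_7 .
\]
No graph attains the infimum, and we characterize the sequences that approach it. We also prove that $\rho(G)\ge\gamma_{2m/n}$, and that $\rho\to\gamma_r$ for $r$-regular graphs of growing girth. The Lee--Skipper limit for cycles is the case $r=2$. The bound $\gamma_{2m/n}$ does not imply the main result, because $\gamma_r<\gamma_7$ for some $r$ between $6$ and $7$. We have to show that no mixture of degrees can exploit this.

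Several of our tools come from elsewhere. Lemma \ref{lem:glue} is a form of Ruozzi's theorem that the Bethe approximation is a lower bound for log-supermodular models (see \cite{Ruozzi12,Ruozzi17}); we include a short proof of the form that we need. The use of such bounds to show that an infinite regular tree is extremal is surveyed by Csikv\'ari in \cite{Csikvari}. The closest volume result is that of Gamarnik and Ramanan (see \cite{GR}). They found the limiting volume of the linear relaxation of the stable-set polytope for regular graphs of large girth, using a monotone recursion and a differential equation, and we follow that outline in \S\ref{sec:regular}.

The paper is arranged as follows. In \S\ref{sec:order}, we express $\vol(\scrQ(G))$ through a doubly stochastic kernel. In \S\ref{sec:partitions}, we bound that expression by splitting $G$ into pieces, and we obtain the bound $\gamma_{2m/n}$. In \S\ref{sec:regular}, we treat nearly regular graphs with few short cycles. In \S\ref{sec:seven}, we prove the bound $\gamma_7$ in a quantitative form. In \S\ref{sec:asymp}, we identify the extremal sequences, and in \S\ref{sec:future}, we pose some questions.

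Throughout, logarithms are natural. A positive function $F$ on $(0,1]^k$ is \emph{log-supermodular} if $F(x\vee x')F(x\wedge x')\ge F(x)F(x')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The function $\min(x,y)$ is an example, and the property is preserved by products. By a theorem of Karlin and Rinott (see \cite{KR}), it is also preserved when some of the variables are integrated out against a product of $\sigma$-finite measures, provided that the integrals are finite.

\section{Order polytopes}\label{sec:order}

Let $\scrO(G)$ be the set of $(x,y)\in[0,1]^d$ with $y_{ij}\le\min(x_i,x_j)$ for all $ij\in E$. This is the order polytope of the incidence poset of $G$, so that poset has $d!\vol(\scrO(G))$ linear extensions (see \cite{Stanley}). Our starting point is a result of \cite[\S2]{LS}, written as an integral.

\begin{lem}[Lee and Skipper]\label{lem:integral}
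\[
2^m\vol(\scrQ(G))=\vol(\scrO(G))=\int_{[0,1]^V}\prod_{ij\in E}\min(x_i,x_j)\,dx .
\]
\end{lem}

\begin{proof}
The second equality is immediate. For fixed $x$, the coordinate $y_{ij}$ of a point of $\scrQ(G)$ ranges over an interval of length $\frac12\min(x_i',x_j')$, where $x_i':=2\min(x_i,1-x_i)$. The map $x_i\mapsto x_i'$ preserves Lebesgue measure on $[0,1]$.
\end{proof}

From now on, $x$ and $y$ may both denote points of $(0,1]$. Let
\[
(T\phi)(x):=\int_0^1\min(x,y)\phi(y)\,dy .
\]
For bounded continuous $\phi$, the function $\psi=T\phi$ is the unique solution of $-\psi''=\phi$ with $\psi(0)=\psi'(1)=0$.

Fix a real $r\ge1$, and put
\[
\omega:=\omega_r,\qquad\lambda:=\frac{r\omega^2}2,\qquad c:=\frac{r\omega^2}{r+2},\qquad a:=\Bigl(\frac{r+2}{4c}\Bigr)^{1/(r+2)}.
\]
Define $g:[0,1]\to[0,1]$ by $\int_0^{g(x)}(1-t^r)^{-1/2}dt=\omega x$. This is a classical generalized sine (see \cite{Schmidt}); for $r=2$, it is $\sin(\pi x/2)$. We have
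\begin{equation}\label{eq:ode}
g'=\omega\sqrt{1-g^r},\qquad g''=-\lambda g^{r-1},\qquad g(0)=g'(1)=0,\qquad g(1)=1 .
\end{equation}
So $g$ is increasing and concave, $x\le g(x)\le\omega x$, and $g=\lambda T(g^{r-1})$. Integration by parts gives $\omega^2(1-\int g^r)=\int(g')^2=\lambda\int g^r$, and hence $\int_0^1g^r=2/(r+2)$.

Define the probability measure $\mu$ on $(0,1]$, the kernel $\kappa$, and the operator $K$ by
\[
d\mu:=\frac{r+2}2\,g^r\,dx,\qquad
\kappa(x,y):=\frac{c\,\min(x,y)}{g(x)g(y)},\qquad
K\phi:=\int\kappa(\cdot,y)\phi(y)\,d\mu(y).
\]
Then $K\phi=\lambda T(\phi g^{r-1})/g$, so $K1=1$. In other words, $\kappa(x,y)\,d\mu(x)\,d\mu(y)$ is a probability measure whose two marginals are $\mu$. For a graph $H$, we write $\kappa_H:=\prod_{ij\in E(H)}\kappa(x_i,x_j)$. We also put
\[
\xi:=\log(ag),\qquad b_r:=\int\xi\,d\mu .
\]

\begin{lem}\label{lem:identity}
For every real $r\ge1$,
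\[
\vol(\scrQ(G))=\gamma_r^{\,d}\int\kappa_G\prod_{v\in V}e^{(\deg v-r)\xi(x_v)}\,d\mu(x_v).
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:integral},
\[
\vol(\scrQ(G))=(2c)^{-m}\Bigl(\frac2{r+2}\Bigr)^n\int\kappa_G\prod_vg(x_v)^{\deg v-r}\,d\mu(x_v).
\]
The definitions give $(2c)^{-1}=\gamma_ra^2$ and $2/(r+2)=\gamma_ra^{-r}$. So the constant in front is $\gamma_r^{\,d}a^{2m-rn}$, and $2m-rn=\sum_v(\deg v-r)$.
\end{proof}

\section{Edge partitions}\label{sec:partitions}

Suppose that each vertex $v$ of a graph $H$ carries a probability measure $\nu_v$ on $(0,1]$ for which $\log x$ is integrable. Write $d\nu:=\prod_vd\nu_v(x_v)$, and define
\[
w(H):=\inf_h\left\{\log\int\kappa_H\,e^{\sum_vh_v(x_v)}\,d\nu-\sum_v\int h_v\,d\nu_v\right\},
\]
where each $h_v$ ranges over the real-valued $\nu_v$-integrable functions. Subgraphs inherit the measures $\nu_v$.

\begin{lem}\label{lem:glue}
Let $H_1,\dots,H_k$ be subgraphs of $G$ whose edge sets partition $E$. If $w(H_i)\ge w_i\in\mathbb R$ for each $i$, then $w(G)\ge\sum_iw_i$.
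\end{lem}

\begin{proof}
The bound holds for the disjoint union of the $H_i$, because the integral factors. We recover $G$ from that union by identifying copies of a vertex, two at a time. So it suffices to prove $w(H)\ge w(H')$ when $H$ arises from $H'$ by identifying nonadjacent vertices $v,v'$ that carry the same measure $\nu_v$.

Fix functions $h_u$ for $u\in V(H)$, and let $I:=\int\kappa_He^{\sum h_u}d\nu$. We may assume that $I<\infty$. Define
\[
F(x,y):=\int\kappa_{H'}\big|_{x_v=x,\ x_{v'}=y}\ \prod_{u\ne v,v'}e^{h_u(x_u)}\,d\nu_u(x_u),
\]
so that $I=\int F(x,x)e^{h_v(x)}d\nu_v(x)$. For $x<x'$, both $\min(x',z)/\min(x,z)$ and $g(x')/g(x)$ lie in $[1,x'/x]$. Hence
\[
|\log\kappa(x',z)-\log\kappa(x,z)|\le\log(x'/x).
\]
Because $F$ is finite somewhere, it is therefore finite everywhere. Moreover, $L:=\log F$ is continuous, and $|L(x,y)|=O(1+|\log x|+|\log y|)$.

By the theorem of Karlin and Rinott, $F$ is log-supermodular. So for any points $t_i$ and any permutation $\pi$, removing inversions one at a time gives
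\begin{equation}\label{eq:rearrange}
\sum_iL(t_{\pi(i)},t_i)\le\sum_iL(t_i,t_i).
\end{equation}
We now use Rockafellar's construction of a potential (see \cite{Rockafellar}). Let
\[
\alpha(x):=\sup\Bigl\{\sum_{i=0}^{j-1}\bigl(L(t_{i+1},t_i)-L(t_i,t_i)\bigr)~:~j\ge1,\ t_i\in(0,1],\ t_0=1,\ t_j=x\Bigr\}.
\]
The choice $j=1$ gives $\alpha(x)\ge L(x,1)-L(1,1)$. Applying \eqref{eq:rearrange} to the cyclic shift of $t_0,\dots,t_j$ gives $\alpha(x)\le L(x,x)-L(1,x)$. Being a supremum of continuous functions, $\alpha$ is measurable, and so it is $\nu_v$-integrable. Appending $x$ to a sequence that ends at $y$ shows that
\[
L(x,y)\le\alpha(x)+\beta(y),\qquad\text{where }\beta(y):=L(y,y)-\alpha(y).
\]

In the definition of $w(H')$, take $-\alpha$ at $v$, take $-\beta$ at $v'$, and keep the other $h_u$. The integral is then at most $1$, so
\[
w(H')\le\int L(x,x)\,d\nu_v(x)-\sum_{u\ne v,v'}\int h_u\,d\nu_u .
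\]
By Jensen's inequality, $\int L(x,x)\,d\nu_v\le\log I-\int h_v\,d\nu_v$. Taking the infimum over $h$ gives $w(H')\le w(H)$.
\end{proof}

The next lemma is how we bound $w$ on a single piece.

\begin{lem}\label{lem:piece}
Suppose that $\kappa_H$ is $\nu$-integrable. Let $\delta$ be a measurable function with $|\delta|<\kappa_H$, such that $(\kappa_H-\delta)\,d\nu$ has marginal $\nu_v$ at every vertex $v$. Then
\[
w(H)\ge\int\Bigl(\delta-\frac{\delta^2}{\kappa_H}\Bigr)d\nu .
\]
\end{lem}

\begin{proof}
Because $1-z\le e^{-z}$, we have $\kappa_H\ge(\kappa_H-\delta)e^{\delta/\kappa_H}$. Insert this in the definition of $w(H)$, and apply Jensen's inequality to the probability measure $(\kappa_H-\delta)\,d\nu$.
\end{proof}

Together, Lemmas \ref{lem:identity}--\ref{lem:piece} give our first lower bound.

\begin{thm}\label{thm:average}
For every real $r\ge1$,
\begin{equation}\label{eq:linear}
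\log\vol(\scrQ(G))\ge d\log\gamma_r+b_r(2m-rn).
\end{equation}
In particular, $\rho(G)\ge\gamma_{2m/n}$.
\end{thm}

\begin{proof}
Take $\nu_v:=\mu$ for all $v$. Lemma \ref{lem:piece} with $\delta=0$ shows that a single edge has $w\ge0$. So $w(G)\ge0$, by Lemma \ref{lem:glue}. Now take $h_v:=(\deg v-r)\xi$, and use Lemma \ref{lem:identity}.
\end{proof}

\begin{cor}\label{cor:extensions}
With $r:=2m/n$, the number of linear extensions of the incidence poset of $G$ is at least
\[
d!\,\Bigl(\frac2{r+2}\Bigr)^n\Bigl(\frac{r+2}{r\omega_r^2}\Bigr)^m .
\]
\end{cor}

\section{Regular graphs}\label{sec:regular}

In this section, $r$ is a positive integer. We call a sequence of graphs \emph{$r$-tree-like} if
\begin{itemize}
\item $\frac1n\sum_v|\deg v-r|\to0$, and
\item for each fixed $\ell\ge3$, the fraction of vertices that lie on a cycle of length $\ell$ tends to $0$.
\end{itemize}
Such sequences exist, because there are $r$-regular graphs of arbitrarily large girth (see \cite{ES}).

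\begin{lem}\label{lem:girth}
There are numbers $\tau_k\to1$, depending only on $r$ and $k$, with the following property. If $H$ has maximum degree at most $r$ and girth greater than $2k+2$, then
\[
t(H):=\int\kappa_H\prod_vd\mu(x_v)\le\tau_k^{|E(H)|}.
\]
\end{lem}

\begin{proof}
For bounded positive functions on $(0,1]$, write $\phi\preceq\psi$ if $\psi/\phi$ is nondecreasing. This relation is preserved by products. It is also preserved by $T$. Indeed, for $x<x'$, the difference $T\phi(x)\,T\psi(x')-T\phi(x')\,T\psi(x)$ is the integral over $y<y'$ of
\[
\bigl[\min(x,y)\min(x',y')-\min(x,y')\min(x',y)\bigr]\bigl[\phi(y)\psi(y')-\phi(y')\psi(y)\bigr]\ge0 .
\]
Note that $\phi\preceq\psi$ and $\phi(1)=\psi(1)$ imply $\phi\ge\psi$.

Let $R\phi$ be $T(\phi^{r-1})$, scaled to have value $1$ at $1$. Then $Rg=g$. Put $g_0^-(x):=1$, $g_0^+(x):=x$, and $g_{k+1}^\pm:=Rg_k^\pm$. Every positive, nondecreasing, concave function $\phi$ satisfies $g_0^-\preceq\phi\preceq g_0^+$. This applies to $g$ and to $g_1^\pm$, so by induction,
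\[
g_0^-\preceq g_1^-\preceq\dots\preceq g\preceq\dots\preceq g_1^+\preceq g_0^+ .
\]
Both sequences therefore converge pointwise. By dominated convergence, each limit $\phi$ satisfies $R\phi=\phi$. Hence $-\phi''=\lambda'\phi^{r-1}$ for some $\lambda'>0$, with $\phi(0)=\phi'(1)=0$ and $\phi(1)=1$, and with $\phi'>0$ on $[0,1)$. It follows that $\phi'$ is a constant multiple of $\sqrt{1-\phi^r}$, which forces $\phi=g$. Consequently,
\[
\tau_k:=\frac{c\iint\min(x,y)\bigl(g_k^-(x)g_k^-(y)\bigr)^{r-1}dx\,dy}{\bigl(\int g\,(g_k^+)^{r-1}dx\bigr)^2}\ \longrightarrow\ \iint\kappa\,d\mu\,d\mu=1 .
\]

Let $uv$ be an edge of $H$, and let $H':=H-uv$. By induction on the number of edges, it suffices to show that $t(H)/t(H')\le\tau_k$. This ratio is the expectation of $\kappa(x_u,x_v)$ under the Lebesgue density proportional to
\[
\prod_{ij\in E(H')}\min(x_i,x_j)\prod_ig(x_i)^{r-\deg_{H'}i}.
\]
Condition on the variables at distance more than $k$ from $\{u,v\}$. By the girth assumption, the remaining vertices induce in $H'$ two separate trees, rooted at $u$ and $v$. Set aside one factor $g$ at each root, and integrate from the leaves toward the roots.

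Each vertex then collects exactly $r-1$ factors. A factor is $g$, or is $\min(\cdot,z)$ for a conditioned value $z$ (this occurs only at depth $k$), or is the image under $T$ of the product collected at a child. By induction on $j$, every factor $\phi$ collected at depth $k-j$ satisfies $g_j^-\preceq\phi\preceq g_j^+$.

Thus $x_u$ and $x_v$ are conditionally independent, and each has a density proportional to $g\Phi$ for some $\Phi$ with $(g_k^+)^{r-1}\le\Phi\le(g_k^-)^{r-1}$. So the conditional expectation of $\kappa(x_u,x_v)$ is at most $\tau_k$.
\end{proof}

Lemma \ref{lem:girth} supplies the upper bound that matches Theorem \ref{thm:average}.

\begin{thm}\label{thm:limit}
For every positive integer $r$, we have $\rho(G)\to\gamma_r$ along every $r$-tree-like sequence.
\end{thm}

\begin{proof}
We have $2m-rn=o(n)$, so \eqref{eq:linear} gives $\liminf\rho(G)\ge\gamma_r$.

Fix $k$. Delete all edges at vertices of degree greater than $r$, and then all edges at vertices that lie on a cycle of length at most $2k+2$. The resulting spanning subgraph $H$ has $m'=m-o(n)$ edges. Deleting edges does not decrease the integral in Lemma \ref{lem:integral}.

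Next, multiply the integrand by $\prod_vg(x_v)^{r-\deg_Hv}$, one factor $g$ at a time. The integrand is always nondecreasing in each variable. So by Chebyshev's integral inequality, each step multiplies the integral by at least $\int_0^1g\ge1/2$. Therefore
\[
\vol(\scrQ(G))\le2^{-m}\,2^{rn-2m'}\Bigl(\frac2{r+2}\Bigr)^nc^{-m'}\,t(H)\le\gamma_r^{\,d}\,\tau_k^{m'}e^{o(n)} .
\]
Take $d$-th roots, pass to the limit along the sequence, and then let $k\to\infty$.
\end{proof}

\section{Degree seven}\label{sec:seven}

In this section, $r=7$. It turns out that $b_7>0$, so \eqref{eq:linear} rewards a vertex of degree above $7$ and penalizes a vertex of degree below $7$. We remove the penalty by giving the low-degree vertices a different measure. By \eqref{eq:ode}, the function
\[
f:=\frac{7\omega}{9g}
\]
satisfies $f\,d\mu=-\omega^{-1}g''dx$. So $f\,d\mu$ is a probability measure, and
\begin{equation}\label{eq:tail}
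\int_{\{g<z\}}f\,d\mu=1-\sqrt{1-z^7}\le z^7\qquad(0\le z\le1).
\end{equation}
Define $b':=\log\bigl(9/(7\omega a)\bigr)$, so that $f=e^{-\xi-b'}$. Norms and inner products are those of $L^2(\mu)$.

We need one numerical value of a special function. From \eqref{eq:gamma}, with $\Gamma(1/7)=6.548062\ldots$ and $\Gamma(2/7)=3.149115\ldots$, we have
\begin{equation}\label{eq:omega}
1.18554<\omega<1.18555 .
\end{equation}

\begin{lem}\label{lem:constants}
The following hold.
\begin{enumerate}
\item[(a)] $b_7>0.004$ and $b'>0.0009$.
\item[(b)] $\|f-1\|^2<0.015$.
\item[(c)] $0.92<\kappa(x,y)\le\omega\min(f(x),f(y))$.
\item[(d)] $L^2(\mu)$ has an orthonormal basis of eigenfunctions of $K$, starting with the constant $1$, whose eigenvalues are $\theta_j=1/\bigl((7j+1)(2j+1)\bigr)$, $j\ge0$. In particular, $\theta_1=1/24$ and $\sum_{j\ge1}\theta_j^2<0.0022$.
\end{enumerate}
\end{lem}

\begin{proof}
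By \eqref{eq:ode}, the function $p:=g^7$ has the beta distribution with parameters $(8/7,1/2)$ under $\mu$.

(a) The series for the logarithmic mean of a beta distribution gives
\[
-\int\log g\,d\mu=\sum_{k\ge0}\Bigl(\frac1{7k+8}-\frac1{7k+23/2}\Bigr).
\]
The $k$-th term is at most $\frac12\bigl(\frac1{7k+25/4}-\frac1{7k+53/4}\bigr)$. Using this telescoping bound for $k\ge1$, we see that the sum is at most $\frac7{184}+\frac2{53}<0.076$. By \eqref{eq:omega},
\[
\log a=\frac19\log\frac{81}{28\omega^2}>0.08
\qquad\text{and}\qquad
b'=\frac19\log\left(\frac47\Bigl(\frac9{7\omega}\Bigr)^7\right)>0.0009 .
\]

(b) The moments of the beta distribution and the reflection formula give
\[
1+\|f-1\|^2=\int f^2d\mu=\frac{B(6/7,1/2)\,B(8/7,1/2)}{B(1,1/2)^2}=\frac{7\pi}{45}\cot\frac\pi7<1.015 .
\]

(c) Let $x\le y$. From $x\le g(x)\le\omega x$ and $g(y)\le1$, we get $c/\omega\le\kappa(x,y)\le c/g(y)$. Here $c/\omega=7\omega/9>0.92$, and $c/g(y)=\omega f(y)\le\omega f(x)$.

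(d) By (c), $K$ is a self-adjoint Hilbert--Schmidt operator. For $j\ge1$, \eqref{eq:ode} gives
\[
-(g^{7j+1})''=\lambda(7j+1)\bigl((2j+1)p^j-2jp^{j-1}\bigr)g^6 .
\]
Applying $T$ and dividing by $g$, we obtain
\[
p^j=(7j+1)\,K\bigl((2j+1)p^j-2jp^{j-1}\bigr).
\]
By induction, $Kp^j$ is a polynomial in $p$ with leading term $\theta_jp^j$. Because $K$ is self-adjoint, the orthonormal polynomials in $p$ are eigenfunctions with these eigenvalues, and they form a basis of $L^2(\mu)$. Finally, $\sum_{j\ge1}\theta_j^2\le24^{-2}+\sum_{j\ge2}(14j^2)^{-2}<0.0022$.
\end{proof}

The gap between $\theta_0$ and $\theta_1$ makes it cheap to change the measure at the ends of an edge.

\begin{lem}\label{lem:edge}
Let $H$ be a single edge, each end of which carries either $\mu$ or $f\,d\mu$. Then $w(H)\ge-5\cdot10^{-5}$. If both ends carry $\mu$, then $w(H)\ge0$.
\end{lem}

\begin{proof}
The last statement was shown in the proof of Theorem \ref{thm:average}. Put $q:=Kf-1=K(f-1)$ and $s:=\|q\|$. Then $\int q\,d\mu=0$. By Lemma \ref{lem:constants}, we have $s^2<0.015/24^2$ and $0.92\le Kf\le\omega\int f^2d\mu<1.21$. In particular, $|q|<0.21$.

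\smallskip\noindent\textbf{Case 1:} $x$ has law $f\,d\mu$, and $y$ has law $\mu$.

Take $\delta(x,y):=q(y)$. The integral of $\kappa-\delta$ against $d\mu(y)$ is $1$, and its integral against $f(x)\,d\mu(x)$ is $Kf(y)-q(y)=1$. So Lemma \ref{lem:piece} applies, and it gives $w(H)\ge-s^2/0.92>-3\cdot10^{-5}$.

\smallskip\noindent\textbf{Case 2:} $x$ and $y$ both have law $f\,d\mu$.

Let $\bar q:=\int qf\,d\mu$. On the orthogonal complement of the constants, the eigenvalues of $K$ lie in $[0,1/24]$. Hence
\[
\bar q=\langle f-1,K(f-1)\rangle\ge24s^2 .
\]
Take $\delta(x,y):=q(x)+q(y)-\bar q$. Then $|\delta|<0.63<\kappa$, and the integral of $\kappa-\delta$ against $f\,d\mu$ in either variable is $1$. Moreover, $\int\delta\,d\nu=\bar q$, and
\[
\int\delta^2d\nu=2\int q^2f\,d\mu-\bar q^{\,2}\le2\bigl(s^2+0.21\,s\,\|f-1\|\bigr)\le2s^2+0.052s .
\]
Lemma \ref{lem:piece} now gives
\[
w(H)\ge24s^2-\frac{2s^2+0.052s}{0.92}\ge21s^2-0.06s\ge-\frac{0.06^2}{84}>-5\cdot10^{-5}.\qedhere
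\]
\end{proof}

A cycle does strictly better than its edges taken separately.

\begin{lem}\label{lem:cycle}
Let $C$ be a cycle of length $\ell\ge3$, all of whose vertices carry $\mu$. Then $w(C)\ge\frac12\,24^{-\ell}$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:constants}(c), $\kappa_C\le\prod_v\omega f(x_v)$, so $\kappa_C$ is integrable. Take
\[
\delta:=\prod_{ij\in E(C)}\bigl(\kappa(x_i,x_j)-1\bigr).
\]
Because $\kappa>1/2$, we have $|\delta|<\kappa_C$. Because $K1=1$, the $\ell$-th iterate of the kernel $\kappa-1$ equals the $\ell$-th iterate of $\kappa$, minus $1$. So integrating $\kappa_C-\delta$ over all variables but one gives $1$, and Lemma \ref{lem:piece} applies.

We have $\int\delta\,d\nu=\sum_{j\ge1}\theta_j^\ell\ge24^{-\ell}$. Let $M:=(\kappa-1)^2/\kappa$. The integral of $\delta^2/\kappa_C$ is the trace of the $\ell$-th power of the operator with kernel $M$, so it is at most $\bigl(\iint M^2d\mu\,d\mu\bigr)^{\ell/2}$.

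Where $\kappa\le2$, we have $M^2\le(\kappa-1)^2/4$. Where $\kappa>2$, Lemma \ref{lem:constants}(c) gives $M^2\le\kappa^2\le\omega^2f(x)f(y)$, and also $g(x),g(y)<c/2<0.55$. By Lemma \ref{lem:constants}(d) and \eqref{eq:tail},
\[
\iint M^2d\mu\,d\mu\le\frac{0.0022}4+\omega^2(0.55)^{14}<0.0009 .
\]
Therefore $w(C)\ge24^{-\ell}-0.03^\ell=24^{-\ell}(1-0.72^\ell)\ge\frac12\,24^{-\ell}$.
\end{proof}

We can now assemble the pieces with Lemma \ref{lem:glue}.

\begin{thm}\label{thm:seven}
Let $\mathcal C$ be any family of edge-disjoint cycles of $G$, all of whose vertices have degree at least $7$ in $G$. Then
\[
\log\vol(\scrQ(G))\ge d\log\gamma_7+\frac1{2000}\sum_{v\in V}|\deg v-7|+\frac12\sum_{C\in\mathcal C}24^{-|C|}.
\]
\end{thm}

\begin{proof}
For a vertex of degree at least $7$, let $\nu_v:=\mu$ and $h_v:=(\deg v-7)\xi$. Then $\int h_v\,d\nu_v=(\deg v-7)b_7$.

For a vertex of degree at most $6$, let $d\nu_v:=f\,d\mu$ and $h_v:=(\deg v-6)\xi+b'$. We have
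\[
\int\xi f\,d\mu=-b'-\int f\log f\,d\mu\le-b',
\]
so $\int h_v\,d\nu_v\ge(7-\deg v)b'$.

In both cases, $e^{h_v}d\nu_v=e^{(\deg v-7)\xi}d\mu$. So Lemmas \ref{lem:identity} and \ref{lem:constants}(a) give
\[
\log\vol(\scrQ(G))-d\log\gamma_7\ge w(G)+\sum_v\int h_v\,d\nu_v\ge w(G)+0.0009\sum_v|\deg v-7| .
\]
Partition $E$ into the cycles of $\mathcal C$ and single edges. At most $6\sum_v|\deg v-7|$ edges have an end of degree at most $6$. Hence Lemmas \ref{lem:glue}, \ref{lem:edge} and \ref{lem:cycle} give
\[
w(G)\ge\frac12\sum_{C\in\mathcal C}24^{-|C|}-0.0003\sum_v|\deg v-7| .\qedhere
\]
\end{proof}

\section{Asymptotics}\label{sec:asymp}

Theorems \ref{thm:limit} and \ref{thm:seven} yield the main result.

\begin{thm}\label{thm:main}
Every simple graph $G$ without isolated vertices satisfies
\[
\vol(\scrQ(G))^{1/d}>\gamma_7=\bigl(2^5\,3^{10}\,7^7\bigr)^{1/9}\left(\frac{\Gamma(2/7)}{\Gamma(1/7)^2}\right)^{14/9}\approx0.389596 .
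\]
A sequence of such graphs has $\rho(G)\to\gamma_7$ if and only if it is $7$-tree-like. In particular, the constant cannot be increased.
\end{thm}

\begin{proof}
Either $G$ has a vertex of degree other than $7$, or it is $7$-regular and contains a cycle. In both cases, Theorem \ref{thm:seven} gives the strict inequality. By Theorem \ref{thm:limit}, every $7$-tree-like sequence has $\rho(G)\to\gamma_7$.

Conversely, suppose that $\rho(G)\to\gamma_7$. By Theorem \ref{thm:seven}, $\sum_v|\deg v-7|=o(d)$. This sum is at least $|2m-7n|$, so $d=O(n)$, and the sum is $o(n)$.

Fix $\ell$, and let $\mathcal C$ be a maximal family of vertex-disjoint $\ell$-cycles that use only vertices of degree $7$. By Theorem \ref{thm:seven}, $|\mathcal C|=o(n)$. Let $U$ consist of the vertices of these cycles and the vertices of degree other than $7$. Then $U$ meets every $\ell$-cycle, and
\[
|U|\le\sum_{v\in U}\deg v\le7\ell|\mathcal C|+8\sum_v|\deg v-7|=o(n).
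\]
A vertex outside $U$ that lies on an $\ell$-cycle is reached from $U$ by a path with fewer than $\ell$ edges, all of whose vertices after the first have degree $7$. There are at most $7^\ell\sum_{v\in U}\deg v=o(n)$ such paths. So the sequence is $7$-tree-like.
\end{proof}

We also get the best constants for sparser and for denser graphs.

\begin{cor}\label{cor:ranges}
Let $r$ be a positive integer, and consider graphs without isolated vertices. If $r\le7$, then the infimum of $\rho$ over graphs of average degree at most $r$ is $\gamma_r$. If $r\ge7$, then the infimum of $\rho$ over graphs of average degree at least $r$ is $\gamma_r$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:limit}, $r$-regular graphs approach $\gamma_r$. So $\gamma_r\ge\gamma_7$ by Theorem \ref{thm:main}, which also settles the case $r=7$. Applying \eqref{eq:linear} to $7$-regular graphs of growing girth gives
\[
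b_r(7-r)\le\tfrac92(\log\gamma_7-\log\gamma_r)\le0 .
\]
Hence $b_r\le0$ for $r<7$, and $b_r\ge0$ for $r>7$. In each of the stated ranges, the last term of \eqref{eq:linear} is therefore nonnegative.
\end{proof}

The first few constants, rounded to four places, are as follows.
\[
\begin{array}{c|cccccccc}
r&2&3&4&5&6&7&8&9\\\hline
\gamma_r&0.4502&0.4141&0.3989&0.3923&0.3899&\mathbf{0.3896}&0.3905&0.3921
\end{array}
\]
As $r\to\infty$, we have $\omega_r\to1$, and so $\gamma_r\to1/2$, which is the limit for complete graphs.

The case $r=2$ shows that the constant $\sqrt2/\pi$ of \cite{LS} is a lower bound for every graph with $m\le n$. In particular, $\vol(\scrP(G))^{1/d}\ge\sqrt2/\pi$ for every forest without isolated vertices.

Lee and Skipper noticed that disjoint triangles, for which $\rho\approx0.450267$, come remarkably close to a long cycle. Something similar happens at degree $7$. The formula of \cite{KLS} gives $\rho(K_8)\approx0.389650$, which exceeds the infimum over all graphs by less than $10^{-4}$.

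\section{Future work}\label{sec:future}

Theorem \ref{thm:average} is asymptotically sharp at every integer average degree, but not at every real one. For example, $\gamma_{6.5}\approx0.38954<\gamma_7$, so by Theorem \ref{thm:main}, no sequence of graphs approaches $\gamma_{6.5}$. We do not know the infimum of $\rho$ at that average degree. Finding it seems to require deciding how vertices of different degrees are best arranged.

The extremal graphs in Theorem \ref{thm:main} are far from planar. Corollary \ref{cor:ranges} gives the lower bounds $\gamma_6$ for planar graphs and $\gamma_4$ for series-parallel graphs, and we do not expect either to be sharp. For series-parallel graphs, one can also ask for the infimum of $\vol(\scrP(G))^{1/d}$. The algorithm of \cite{Lee26} makes experiments possible there, but the odd-cycle inequalities destroy the product form in Lemma \ref{lem:integral}, on which our arguments depend.

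\end{document}
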